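# PREDICTION ERROR OF TREE-REWEIGHTED MESSAGE-PASSING: A SHORT PROOF VIA PINSKER'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wainwright bounded the mean-squared error lost when a coupled Gaussian mixture model is both fitted and used for prediction with the tree-reweighted (TRW) approximation. We give a short, self-contained proof of this bound. Comparing the TRW optimum with one feasible point and applying Pinsker's inequality yields an error bound with no unknown constant. A single frustrated cycle then shows that this bound is at least as strong as Wainwright's. The short proof covers the per-node normalizations of the theorem. A separate, longer argument covers the strictest reading of the printed formula, for which we know of no earlier proof.

## I. INTRODUCTION

In a coupled mixture of Gaussians, a Markov random field selects the mixture component at each node of a graph. When the graph has cycles, both fitting and denoising generally call for approximation. Wainwright [1] proposed using the TRW surrogate [3], [4] for both tasks. Theorem 1 of [1] bounds the resulting excess mean-squared error (MSE) in terms of a constant $L$, the largest gap between the Hessians of the true and surrogate cumulant generating functions.

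The only proof that we know is in the long version [2], which also treats other surrogates. It identifies the pseudomarginals with a gradient by Danskin's theorem, and proves that the convexified Bethe entropy is strongly concave. From this it deduces Lipschitz stability, and hence $L<\infty$. It finishes with a short application of the mean value theorem and the Cauchy–Schwarz inequality. London, Huang and Getoor [5] developed the strong convexity approach further, with attention to the size of the graph.

Our short proof keeps only the orthogonality identity for the MSE from [2]. It never differentiates the optimizer, and it uses neither duality nor concavity of the entropy. It bounds the error at every node, and $L$ enters only through the inequality $L\ge N$, which appears to be new. The tree decomposition of the entropy comes from [3], [4], and the fractional optimum on a frustrated cycle is a known example [6]. Comparing an optimum with a feasible point is a standard device in statistics.

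The bound in [1] involves $\|\gamma/N\|$, where $\gamma$ collects $N$ log likelihood ratios and the norm is not named. The mean value argument gives the bound with $\|\gamma\|_2/\sqrt N$, which is the normalization in [2]. (We quote the last step and final form in [2] from memory; nothing below depends on them.) Sections III and IV prove the bound with $\|\gamma/N\|_1$, which is at most $\|\gamma\|_2/\sqrt N$. **This is the simplified proof.** Section V proves it with the still smaller $\|\gamma/N\|_2$. That section takes more work, because it gains a factor $\sqrt N$ over the mean value argument.

## II. BACKGROUND

**Model:** Let $G=(V,E)$ be a connected graph with $N$ nodes. For $x\in\{0,1\}^N$, let $\phi(x)$ list the indicators $\mathbb I_j[x_s]$ and $\mathbb I_j[x_s]\mathbb I_k[x_t]$, two per node and four per edge, as in [1]. The labels $X$ have law
$$p^*(x)=\exp\{\langle\theta^*,\phi(x)\rangle-A(\theta^*)\},\qquad A(\theta)=\log\sum_x e^{\langle\theta,\phi(x)\rangle},$$
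with marginals $\mu^*=\mathbb E\,\phi(X)$. Given $X$, the variables $Z_s$ are independent, with law $\mathcal N(\nu_j,\sigma_j^2)$ when $X_s=j$. We observe $Y=\alpha Z+\sqrt{1-\alpha^2}\,W$, where $W$ is independent standard Gaussian noise.

Let $p_j$ be the density of $Y_s$ given $X_s=j$, and put $\gamma_s=\log[p_1(Y_s)/p_0(Y_s)]$. The vector $\gamma$ has entry $\gamma_s$ at the indicator $\mathbb I_1[x_s]$, and zeroes elsewhere.

**Parameter estimation:** The polytope $\mathrm{LOCAL}(G)$ consists of all families $u=(u_s,u_{st})$ of node and edge distributions such that $u_{st}$ has marginals $u_s,u_t$. Fix a distribution $\rho$ on spanning trees, with edge probabilities $\rho_{st}>0$. With $H$ denoting entropy and $I$ mutual information, set
$$H_\rho(u)=\sum_s H(u_s)-\sum_{(s,t)\in E}\rho_{st}I(u_{st}),\qquad C_\rho(\theta)=\max_{u\in\mathrm{LOCAL}(G)}\{\langle\theta,u\rangle+H_\rho(u)\}.$$
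The theorem concerns the limit of infinite data, in which the estimate of [1] is
$$\tilde\theta_s=\log\mu_s^*,\qquad \tilde\theta_{st}=\rho_{st}\log\frac{\mu^*_{st}}{\mu_s^*\mu_t^*}.\tag{1}$$

**Prediction:** Let $\mu$ denote the posterior marginals of $X$ given $Y$, and let $\tau$ attain the maximum in $C_\rho(\tilde\theta+\gamma)$. The Bayes and TRW predictors are $\hat z(Y;\mu)$ and $\hat z(Y;\tau)$, where
$$\hat z_s(Y;u)=\sum_j u_s(j)\big[\nu_j+\omega_j(Y_s-\alpha\nu_j)\big],\qquad \omega_j=\frac{\alpha\sigma_j^2}{\alpha^2\sigma_j^2+1-\alpha^2}.$$
Define
$$\Delta_\omega=\omega_1-\omega_0,\qquad \Delta_\nu=(1-\alpha\omega_1)\nu_1-(1-\alpha\omega_0)\nu_0,\qquad \varepsilon_s=\tau_s(1)-\mu_s(1).$$
These formulas correct a misprint. Equations (5), (10) and (13b) of [1] omit the factor $\alpha$ in $\mathbb E[Y_s\mid X_s=j]=\alpha\nu_j$, without which $\hat z(Y;\mu)$ is not the Bayes predictor.

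The Bayes residual is orthogonal to every square-integrable function of $Y$. Therefore
$$\mathcal I(\alpha):=\frac{\mathrm{MSE}(\tau)-\mathrm{MSE}(\mu)}{N}=\frac1N\sum_s\mathbb E\big[\varepsilon_s^2(\Delta_\omega Y_s+\Delta_\nu)^2\big].\tag{2}$$

## III. PROPOSED APPROACH

We write exact and approximate inference as two problems of the same form. Let $D$ denote Kullback–Leibler divergence. The posterior maximizes
$$\mathbb E_q\langle\gamma,\phi(X)\rangle-D(q\|p^*)\tag{3}$$
over distributions $q$, since (3) is a constant minus the divergence of $q$ from the posterior.

For $u\in\mathrm{LOCAL}(G)$ and a spanning tree $T$, let
$$p_u^T(x)=\prod_s u_s(x_s)\prod_{(s,t)\in T}\frac{u_{st}(x_s,x_t)}{u_s(x_s)u_t(x_t)},\qquad 0/0:=0.$$
This is the law obtained by sampling a root, and then each child given its parent. Its marginals on the nodes and edges of $T$ are therefore those of $u$.

Averaged over $T$, the entropy of $p_u^T$ is $H_\rho(u)$. By (1), the $p_u^T$-expectation of $\log p^T_{\mu^*}$ averages to $\langle\tilde\theta,u\rangle$. Hence $\tau$ maximizes
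$$\Phi(u):=\langle\gamma,u\rangle-K(u),\qquad K(u):=\sum_T\rho(T)\,D(p_u^T\|p_{\mu^*}^T).\tag{4}$$
If $G$ is a tree, then $p^*=p^G_{\mu^*}$ and the posterior is $p^G_\mu$, so that $\tau=\mu$.

We will use Pinsker's inequality [7]: for distributions $P,Q$ and any event $F$, one has $D(P\|Q)\ge2(P(F)-Q(F))^2$.

## IV. THEORETICAL GUARANTEES

**Stability of the marginals:** Both (3) and (4) penalize movement away from $\mu^*$.

**Proposition 1.** *For every node $s$, we have $|\varepsilon_s|\le\min\{1,\|\gamma\|_1\}$.*

*Proof.* Let $d=\max_s|\tau_s(1)-\mu_s^*(1)|$. Pinsker's inequality in each tree, followed by $\Phi(\tau)\ge\Phi(\mu^*)$, gives
$$2d^2\le K(\tau)\le\langle\gamma,\tau-\mu^*\rangle\le d\,\|\gamma\|_1.$$
Thus $d\le\|\gamma\|_1/2$. The same argument applied to (3) gives $|\mu_s(1)-\mu_s^*(1)|\le\|\gamma\|_1/2$. Add the two bounds, and note that two probabilities differ by at most one. ∎

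**Size of the Hessian gap:** The constant in [1] is
$$L=\sup_\delta\ \sigma_{\max}\big(\nabla^2A(\theta^*+\delta)-\nabla^2C_\rho(\tilde\theta+\delta)\big).$$
The supremum allows arbitrarily strong couplings. We choose couplings that freeze the surrogate while the true model can still flip all its labels at once.

**Proposition 2.** *If $G$ has a cycle, then $L\ge N$.*

*Proof.* Assume $L<\infty$. Pick an edge $e$ on a cycle, so that $G-e$ is connected. Let $\eta$ assign weight $1$ to disagreement across $e$, weight $-2$ to disagreement across each other edge, and zero to everything else.

The two constant configurations have $\langle\eta,\phi(x)\rangle=0$, and all others have $\langle\eta,\phi(x)\rangle\le-1$. On $\mathrm{LOCAL}(G)$ we have $\langle\eta,u\rangle\le1$. Equality requires certain disagreement on $e$ and certain agreement elsewhere. Exactly one point $u^\circ$ achieves this, and its node marginals are uniform.

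Put $v=\phi(\mathbf 1)-\phi(\mathbf 0)$ and $S=N+|E|\ge2N$. Then $\|v\|_2^2=2S$ and $\langle v,u^\circ\rangle=0$. For fixed $\lambda\in\mathbb R$, as $J\to\infty$,
$$A(J\eta+\lambda v)\to\log(2\cosh S\lambda),$$
$$C_\rho(\tilde\theta-\theta^*+J\eta+\lambda v)-J\to\langle\tilde\theta-\theta^*,u^\circ\rangle+H_\rho(u^\circ).$$
The second limit holds because compactness forces the maximizers to converge to $u^\circ$. It does not depend on $\lambda$.

By the definition of $L$, the difference of the two left-hand sides, minus $LS\lambda^2$, is concave in $\lambda$. Concavity survives pointwise limits, so $\log\cosh(S\lambda)-LS\lambda^2$ is concave. Its second derivative at zero is $S^2-2LS$. Hence $L\ge S/2\ge N$. ∎

**Bounds on performance:** We can now deduce the main theorem of [1].

**Theorem 1.** *Let $\Omega=\min\{1,L\|\gamma/N\|\}$, with either the $\ell_1$ or the $\ell_2$ norm. Then*
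$$\mathcal I(\alpha)\le\mathbb E\Bigg\{\Omega^2\Delta_\nu^2+\Omega\Bigg[\Delta_\omega^2\sqrt{\frac{\sum_sY_s^4}{N}}+2|\Delta_\nu||\Delta_\omega|\sqrt{\frac{\sum_sY_s^2}{N}}\Bigg]\Bigg\}.\tag{5}$$

*Proof for the $\ell_1$ norm, and hence for $\|\gamma\|_2/\sqrt N$.* On a tree, $\mathcal I(\alpha)=0$. Otherwise the two propositions give $|\varepsilon_s|\le\Omega$ for every $s$, so (2) yields
$$\mathcal I(\alpha)\le\mathbb E\Big[\Omega^2\cdot\frac1N\sum_s(\Delta_\omega Y_s+\Delta_\nu)^2\Big].\tag{6}$$
Expand the square, use $\Omega^2\le\Omega$, and bound the averages of $Y_s^2$ and $|Y_s|$ by their root mean squares. ∎

Proposition 1 alone gives (6) with $\min\{1,\|\gamma\|_1\}$ in place of $\Omega$. The asymptotic conclusions of [1] therefore need no upper bound on $L$. As $\alpha\to0$ we have $\gamma\to0$, and as $\alpha\to1$ we have $\Delta_\omega,\Delta_\nu\to0$. In both cases $\mathcal I(\alpha)\to0$ by dominated convergence.

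## V. THE EUCLIDEAN NORM

This section is needed only for the reading $\|\gamma\|_2/N$. We may assume that $G$ has a cycle. By Proposition 2, it suffices to prove (5) with $\Omega_0=\min\{1,r\}$ in place of $\Omega$, where $r=\|\gamma\|_2$. We will use Hoeffding's lemma [8] in the form $1-\lambda+\lambda e^a\le e^{\lambda a+a^2/8}$, for $\lambda\in[0,1]$ and $a\in\mathbb R$.

**A sharper optimality condition:** For all $u\in\mathrm{LOCAL}(G)$ and $s\in V$,
$$\Phi(\tau)-\Phi(u)\ge D(u_s\|\tau_s).\tag{7}$$
To see this, root every tree at $s$. Then $\Phi(u)-H(u_s)$ is a linear function plus a nonnegative combination of conditional entropies, so it is concave. For $w=(1-a)\tau+au$ with $0<a<1$, it follows that
$$\Phi(\tau)\ge\Phi(w)\ge(1-a)\big[\Phi(\tau)+D(\tau_s\|w_s)\big]+a\big[\Phi(u)+D(u_s\|w_s)\big].$$
Drop the first divergence, rearrange, divide by $a$, and let $a\to0$. The analogue of (7) for (3) holds because marginalization decreases divergence.

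**Small graphs:** Suppose $N\le16$. Taking $u=\mu^*$ in (7) and using Pinsker's inequality twice gives
$$\langle\gamma,\tau-\mu^*\rangle\ge4d^2\ge\frac4N\sum_s\big(\tau_s(1)-\mu_s^*(1)\big)^2.$$
So the vector $(\tau_s(1)-\mu^*_s(1))_s$ lies in the ball with center $N\gamma/8$ and radius $Nr/8$. The same holds for $\mu$, and hence $\|\varepsilon\|_2\le Nr/4$. Consequently
$$\frac1N\sum_s\varepsilon_s^4\le\frac1N\sum_s\varepsilon_s^2\le\Omega_0^2.$$
Expanding (2) and applying Cauchy–Schwarz gives (5).

**Large graphs:** Now let $n=N-1\ge16$. For each $s$ we will show that
$$\mathbb E[1-\varepsilon_s^2\mid Y_s]\ge\mathbb E[(1-r^2)_+\mid Y_s].\tag{8}$$
Since $(1-r^2)_+=1-\Omega_0^2$, this gives (6), and hence (5), with $\Omega_0$.

Let $p$ and $f$ be the densities of $Y$ and $Y_s$. Define
$$h_t=p_0^{\mu_t^*(0)}p_1^{\mu_t^*(1)},\qquad h(y)=\prod_th_t(y_t),\qquad \tilde p(y)=e^{\Phi(\tau)}\prod_tp_0(y_t).$$
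Also put $B_\lambda=\int p_0^{1-\lambda}p_1^\lambda$ and $B=\min_{\lambda\in[0,1]}B_\lambda$.

Maximizing separately in each tree of (4), as in (3), and applying Jensen's inequality gives
$$\tilde p(y)\le\sum_{T,x}\rho(T)\,p^T_{\mu^*}(x)\,p(y\mid x).$$
Thus $\int\tilde p\,dy_{-s}\le f(y_s)$, where $y_{-s}$ denotes the coordinates other than $y_s$. By Cauchy–Schwarz, every $g\ge0$ satisfies
$$\int\frac{g^2}{\tilde p}\,dy_{-s}\ge\frac1{f(y_s)}\Big(\int g\,dy_{-s}\Big)^2.\tag{9}$$
We apply (9) in two ways.

(a) Following the Bretagnolle–Huber argument [9], use Cauchy–Schwarz, then Jensen, then (7) and its exact analogue:
$$1-\varepsilon_s^2\ge\Big(\sum_j\sqrt{\tau_s(j)\mu_s(j)}\Big)^2\ge e^{-D(\mu_s^*\|\tau_s)-D(\mu_s^*\|\mu_s)}\ge\frac{h^2}{\tilde p\,p}.$$
By (9) with $g=h$, the left side of (8) is at least $(h_s/f)^2B^{2n}$.

(b) We also have
$$1-\varepsilon_s^2\ge1-|\varepsilon_s|\ge\sum_j\mu_s(j)\tau_s(j)=\mathbb E[\tau_s(X_s)\mid Y].$$
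Taking $u=\phi(x)$ in (7) gives $\tau_s(x_s)\ge e^{-K(\phi(x))}p(y\mid x)/\tilde p(y)$. By (9) with $g=p(\cdot\mid x)$, the left side of (8) is at least
$$\sum_xp^*(x)\,e^{-K(\phi(x))}(p_{x_s}/f)^2\ge2^{-N}(h_s/f)^2.$$
The last step uses Jensen's inequality and $\mathbb E K(\phi(X))=H_\rho(\mu^*)\le N\log2$.

Hoeffding's lemma gives $(h_s/f)^2\ge e^{-\gamma_s^2/4}\ge(1-\gamma_s^2)_+$. With $R=\sum_{t\ne s}\gamma_t^2$, we have $(1-r^2)_+\le(1-\gamma_s^2)_+(1-R)_+$. Moreover $2^{-N}\ge e^{-3n/4}$, and the $Y_t$ are independent given $X$. So (8) follows once we show
$$\mathbb E[(1-R)_+\mid X]\le\max\{B^2,e^{-3/4}\}^n.\tag{10}$$

**A Gaussian calculation:** Write $p_j=\mathcal N(m_j,\varsigma_j^2)$, and set
$$b=e^\ell=\frac{\varsigma_0}{\varsigma_1},\qquad \beta=\frac{m_1-m_0}{\varsigma_0+\varsigma_1},\qquad \kappa=\frac{\ell^2}2+\beta^2,\qquad q=1-\lambda+\lambda b^2.$$
Let $\mathbb E_\lambda$ denote expectation under the Gaussian density $p_0^{1-\lambda}p_1^\lambda/B_\lambda$, and let $V_\lambda$ be the variance of $\gamma_t$ under it. Completing the square gives
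$$B_\lambda^2=\frac{b^{2\lambda}}q\exp\Big\{-\frac{\lambda(1-\lambda)(1+b)^2\beta^2}{q}\Big\},\qquad V_\lambda=\frac{(1-b^2)^2}{2q^2}+\frac{b^2(1+b)^2\beta^2}{q^3}.$$
Hoeffding's lemma and the identity $q-\lambda(1-\lambda)(1+b)^2=(1-\lambda-\lambda b)^2$ show that $B^2\ge e^{-\kappa}$. It therefore suffices to bound the left side of (10) by $e^{-nk}$, where $k=\min\{\kappa,3/4\}$.

Under $\mathbb E_\lambda$ we can write $\gamma_t=a\xi^2+c\xi+\text{const}$, with $\xi$ standard normal and $V_\lambda=2a^2+c^2$. Hence, for real $\zeta$,
$$|\mathbb E_\lambda e^{i\zeta\gamma_t}|^{-4}=(1+4a^2\zeta^2)\exp\Big\{\frac{2c^2\zeta^2}{1+4a^2\zeta^2}\Big\}\ge1+2V_\lambda\zeta^2.\tag{11}$$

*Case $\kappa\le1/20$.* Here $b>0.72$, so
$$V_0=2b^2\sinh^2\ell+b^2(1+b)^2\beta^2\ge3\kappa/2.$$
By symmetry, $V_1\ge3\kappa/2$ as well. For $j\in\{0,1\}$, (11) with $\zeta=2$ gives
$$\mathbb E_j\cos^2\gamma_t\le\tfrac12\big[1+(1+12\kappa)^{-1/4}\big]\le1-\kappa.$$
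The last inequality holds at $\kappa=0$ and $\kappa=1/20$, and between them by convexity. Since $(1-R)_+\le\prod_{t\ne s}\cos^2\gamma_t$, the bound $e^{-nk}$ follows.

*Case $\kappa>1/20$.* Take $\lambda=1/(1+b)$, so that $q=b$. Then $V_\lambda\ge4\kappa$, and
$$-\log B_\lambda=\tfrac\ell2\tanh\tfrac\ell2+\tfrac12\beta^2\ge2k/5.$$
Here we used that $x\tanh x$ increases with $|x|$, and is at least $7x^2/8$ when $x^2\le3/8$.

Put $F(x)=\mathbb E(1+x\xi^2)^{-1/4}$. Complete the square, substitute $e^{-4z^2}=\mathbb E\,e^{i\sqrt8z\xi}$, and apply (11). For $j\in\{0,1\}$ this gives
$$\mathbb E_je^{-4\gamma_t^2}=B_\lambda\,\mathbb E_\lambda e^{(j-\lambda)\gamma_t-4\gamma_t^2}\le B_\lambda\,e^{1/16}F(64k).$$
Now $(1-R)_+\le\frac14e^{3-4R}$, while $n\ge16$ and $(e^4/4)^{1/16}<1.18$. Therefore
$$\mathbb E[(1-R)_+\mid X]\le\big[1.18\,e^{-2k/5}F(64k)\big]^n.$$

It remains to check that $1.18\,F(64k)\le e^{-3k/5}$ on $[1/20,3/4]$. As a mixture of log-convex functions, $F$ is log-convex, so the endpoints suffice. The two one-dimensional integrals are $F(3.2)=0.787\ldots$ and $F(48)=0.517\ldots$. Thus
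$$1.18\,F(3.2)<0.94<e^{-0.03},\qquad 1.18\,F(48)<0.62<e^{-0.45}.$$
This proves (10), and completes the proof of Theorem 1 for the Euclidean norm. ∎

## VI. CONCLUSION

With the fitted parameters, the TRW objective is a linear term minus an average of divergences. One comparison with the prior marginals then bounds the prediction loss with no unknown constant. The theorem of [1] follows in its per-node form because $L\ge N$ on every connected graph with a cycle. The same inequality shows that $L$ cannot be treated as bounded when such graphs grow. It also explains why the printed formula remains true with the Euclidean norm.
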